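# Star-convex functions in noisy unconstrained black box optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized method, called **SCBBON**, is proposed for minimizing a function of $n$ variables whose values carry arbitrary, possibly history-dependent errors of size at most $\omega$. The function needs only to be measurable and star-convex; smoothness is not assumed. Given a ball containing a star center and a bound $B$ on the variation of the function over the tripled ball, **SCBBON** finds with high probability a point with optimality gap $\widetilde O(n\omega)$, using $\widetilde O(n^3)$ function evaluations. The hidden factors are logarithmic in $n$, $B/\omega$ and the inverse failure probability. We also prove that $\Omega(n^3/\log n)$ evaluations are necessary on this class, even for exact values and a target accuracy that is inverse polynomial in $n$. The hard functions have Lipschitz gradients, but their Lipschitz constant depends on the algorithm. Together with the known limit accuracy, this shows that both powers of $n$ are optimal for the class.

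**Keywords** Noisy black box optimization · star-convex functions · limit accuracy · complexity bounds · lower bounds

**AMS Subject Classification:** primary 90C56.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where a call to an oracle at $x$ returns a number $\tilde f(x)$ with

$$|\tilde f(x)-f(x)|\le\omega. \tag{1}$$

The error may depend on $x$, on $f$ and on everything that happened before. We write $\widehat x$ for a global minimizer, $\widehat f=f(\widehat x)$, $x^0$ for the starting point, and $g$ for the gradient when it exists. Norms are Euclidean. The scaled norms of Kimiaei [11] reduce to this case by a change of variables.

Two quantities measure a method: the optimality gap that it can guarantee, called its **limit accuracy**, and the number of function evaluations that it spends. The main theorems of [11] bound both for a randomized line search. In the convex case, their proof uses convexity only between an iterate and $\widehat x$, that is, it uses only **star-convexity**. We determine, up to logarithmic factors, what can be achieved under this hypothesis without any smoothness.

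### 1.1 Related work

- **Local methods with bounded noise.** Line search methods are analyzed by Berahas et al. [2] and Kimiaei [11], and trust region methods by Chaudhry et al. [4]. Their guarantees for the gradient are of order $\sqrt\omega$ and depend polynomially on the Lipschitz constant of the gradient.

- **Convex functions.** For a fixed error function, Belloni et al. [1] reach a gap $O(n\omega)$ with $\widetilde O(n^{4.5})$ evaluations. Obozov et al. [17, Theorem 5(b)] allow history-dependent errors of size $\varepsilon/(n\,\mathrm{polylog})$ in addition to random noise. They use $\widetilde O(n^3G^2/\varepsilon^2)$ evaluations, where $G^2$ bounds the second moment of the responses. Risteski & Li [20] and Pasechnyuk-Vilensky et al. [18] show that polynomially many evaluations cannot beat the accuracy $n\omega$ by more than a logarithmic factor. For exact values, $\widetilde O(n^2)$ evaluations suffice [14], and Dorn et al. [6] show that order $n^2$ is needed at high accuracy.

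- **Star-convex functions.** Smooth star-convex and quasar-convex functions are treated with gradients by Hinder et al. [10] and with function values by Gbaguidi & Hermant [8]. The closest earlier work is by Lee & Valiant [13]. They minimize measurable star-convex functions in time polynomial in $n$ and in the number of correct digits. To our knowledge, neither the optimal power of $n$ nor the optimal noise tolerance was known for this class.

### 1.2 Known limit accuracy and complexity bounds

The assumptions of [11] are:

(A1) $g$ is Lipschitz continuous with constant $L$.

(A2) The level set $\{x\mid f(x)\le f(x^0)\}$ is compact.

(A3) The bound (1) holds.

Let $r_0$ be the largest distance from $\widehat x$ to a point of this level set. By [11, Theorems 3 and 4], with high probability some evaluated point satisfies $\|g\|=O(\sqrt{n\omega})$ and

- $f-\widehat f=O(r_0\sqrt{n\omega})$ after $O(\sqrt n\,\omega^{-1/2})$ evaluations, if $f$ is convex;
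- $f-\widehat f=O(n\omega/\sigma)$ after $O(n\log\omega^{-1})$ evaluations, if $f$ is $\sigma$-strongly convex.

The constants depend on $L$ and on other problem data. We keep (A3) and replace convexity, (A1) and (A2) by:

(S1) $f$ is Borel measurable, and for a global minimizer $\widehat x$ and a known $\gamma\in(0,1]$,
$$f(\widehat x+s(x-\widehat x))-\widehat f\le s^\gamma\,(f(x)-\widehat f)\qquad\text{for } x\in\mathbb R^n,\ 0\le s\le1.$$

(S2) Numbers $R,B>0$ are known such that $\|\widehat x-x^0\|\le R$, and $f(x)-\widehat f\le B$ whenever $\|x-x^0\|\le3R$.

The case $\gamma=1$ is star-convexity. For differentiable $f$, (S1) is $\gamma$-quasar-convexity. A convex function satisfying (A1) and (A2) satisfies (S1) and (S2) with $\gamma=1$, $R=r_0$ and $B=8Lr_0^2$.

For a failure probability $0<\eta\le\frac12$ and $0<\varepsilon\le B$, put

$$\Lambda(\varepsilon):=\Big\lceil \frac{C_0}{\gamma}\log\frac{2nB}{\gamma\eta\varepsilon}\Big\rceil, \tag{2}$$

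where $C_0$ is a sufficiently large absolute constant.

### 1.3 An overview of our method

**Results.** Let $0<\omega\le B$ and $\Lambda=\Lambda(\omega)$.

(i) (**Accuracy and complexity**) Under (S1), (S2) and (A3), with probability at least $1-\eta$ the best point of **SCBBON** satisfies $f-\widehat f\le7n\Lambda^4\omega$ after $O(n^3\Lambda^{12})$ evaluations (Theorem 2). Compared with the convex case of [11], the gap is nearly linear in $\omega$ instead of order $\sqrt\omega$, and the count is polylogarithmic in $1/\omega$ instead of order $\omega^{-1/2}$. Neither convexity nor smoothness is needed.

(ii) (**Optimality**) For $\gamma=1$, every method needs $\Omega(n^3/\log n)$ evaluations on this class to reach a gap of order $B/n^{10}$, even if $\omega=0$ (Theorem 3). So with exact values, star-convexity costs a factor $n$ more than convexity, up to logarithms. The factor $n$ in the accuracy is also necessary, up to a logarithm, for polynomial budgets (Proposition 5).

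(iii) (**Gradient**) If also (A1) holds and $L,\omega$ are known, a final descent phase gives $\|g\|=O(n^{1/4}\sqrt{L\omega})$ (Corollary 1).

**Similarity with other methods.** We maintain a Gaussian distribution and update it by quadratic losses, as in the bandit Newton methods of Lattimore & György [12] and Fokkema et al. [7], which build on Bubeck et al. [3]. Taking logarithms of function values and blurring over a range of widths are ideas of Lee & Valiant [13]. They also observed that star-convex functions may vary arbitrarily from ray to ray. Our lower bound combines this observation with the hidden tube of Rajaraman & Han [19] and the integration by parts behind the van Trees inequality [9].

**Difference from other methods.** Our loss comes from one integration by parts along a vector field centered at $\widehat x$. It requires no positive semidefinite Hessian and no cutting plane, and each update uses a single function value.

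**Limitations.** The general nonconvex case of [11] is not treated. For well-conditioned strongly convex functions, our count is larger than that in [11]. We do not claim that $n^3$ is optimal for convex functions, or when a moderate bound on $L$ is given. The powers of $\Lambda$, and hence of $1/\gamma$, are not optimized.

Section 2 constructs the search direction, Section 3 states the algorithm, and Section 4 proves its bounds. Section 5 contains the lower bounds.

## 2 Search direction

This section turns $f$ into a bounded function that increases along rays from $\widehat x$. It then shows how a single random value reveals this increase.

After an affine change of variables, $x^0=0$ and $R=1$. Fix a target value $b$ and an accuracy $0<\varepsilon\le B/3$. Put $\Lambda=\Lambda(\varepsilon)$ and

$$K:=n\Lambda^3,\qquad \lambda:=\frac1{K\Lambda},\qquad \delta:=\frac{\lambda}{\Lambda^2},\qquad J:=32\Lambda,\qquad \rho:=\frac{e^{-J}}J. \tag{3}$$

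Define

$$F(x):=\begin{cases}\max\{0,\ f(x)-b,\ B(\|x\|-2)\}&\text{if }\|x\|\le3,\\ B(\|x\|-2)&\text{otherwise,}\end{cases}$$

$$\psi(x):=\min\Big\{1,\ \frac1{\gamma\Lambda}\log\max\{1,F(x)/\varepsilon\}\Big\}.$$

Replacing $f$ by $\tilde f$ gives $\tilde\psi(x)\in[0,1]$, which costs at most one evaluation. By (1),

$$|\tilde\psi(x)-\psi(x)|\le\frac{\omega}{\gamma\Lambda\varepsilon}. \tag{4}$$

Let $\theta$ be uniform in $[0,J]$, and let $W,Z$ be standard Gaussian vectors, all independent. Put

$$\overline\psi(x):=\mathbf E\,\psi(x+e^{-\theta}W),\qquad q(x):=\Pr\big(0<\psi(x+e^{-\theta}W)<1\big).$$

The first result shows that this blurring makes $\psi$ smooth and nearly preserves its radial growth. The reason is that the law of $e^{-\theta}W$ is almost invariant under scaling.

**Proposition 1** *Assume (S1), (S2) and $b\ge\widehat f$. Then $\overline\psi$ is continuously differentiable, $\|\nabla\overline\psi\|\le e^J$, and*

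$$\nabla\overline\psi(x)^T(x-y)\ge\frac1\Lambda\Big(q(x)-\frac1{16}\Big)\qquad\text{for } x\in\mathbb R^n,\ \|y-\widehat x\|\le\rho. \tag{5}$$

*Proof* Gaussian integration gives $\nabla\overline\psi(x)=\mathbf E[e^{\theta}\psi(x+e^{-\theta}W)W]$. This yields the first two claims.

Write $x_s:=\widehat x+e^{-s}(x-\widehat x)$ for $s\ge0$. We first show that

$$F(x_s)\le e^{-\gamma s}F(x). \tag{6}$$

The function $(f-b)_+$ has this property by (S1) and $b\ge\widehat f$. So does $B(\|x\|-2)_+$, because it is convex and vanishes at $\widehat x$. On the sphere $\|x\|=3$ the second function dominates the first by (S2). Hence (6) holds when $x$ and $x_s$ lie both in the closed ball or both in the closure of its complement. Splitting the segment at the sphere gives (6) in general.

By (6), $\psi(x_s)\le\psi(x)$ for all $x$. If $0<\psi(x)<1$, then even $\psi(x_s)\le\max\{0,\psi(x)-s/\Lambda\}$.

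Let $X=x+e^{-\theta}W$, so that $X_s=x_s+e^{-\theta-s}W$. The laws of $\theta$ and $\theta+s$ differ by at most $s/J$ in total variation. Therefore

$$\overline\psi(x_s)\le\mathbf E\,\psi(X_s)+s/J.$$

Subtract this from $\overline\psi(x)=\mathbf E\psi(X)$, divide by $s$, and let $s\downarrow0$. Fatou's lemma gives

$$\nabla\overline\psi(x)^T(x-\widehat x)\ge q(x)/\Lambda-1/J.$$

Replacing $\widehat x$ by $y$ costs at most $e^J\rho=1/J$. Since $2/J=1/(16\Lambda)$, (5) follows. □

For $z,u\in\mathbb R^n$, put $\chi(z):=\|z\|^2-n$ and

$$S(z,u):=-\chi(z)+\big(1+\lambda-\lambda\chi(z)\big)z^Tu+\lambda\big((z^Tu)^2-\|u\|^2\big). \tag{7}$$

This is a quadratic polynomial in $u$. Gaussian moments and (3) give

$$\big(\mathbf E\,S(Z,u)^2\big)^{1/2}\le2K\qquad\text{for }\|u\|\le K. \tag{8}$$

The next result says that $\psi S$ is negative on average at points near $\widehat x$, unless the target is already likely to be met.

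**Proposition 2** *Under the assumptions of Proposition 1, let $A$ be invertible with $(AA^T)^{-1}\succeq\delta I$. Let $y=\mu+Au$ satisfy $\|y-\widehat x\|\le\rho$ and $\|u\|\le K$. Put $X:=\mu+AZ+e^{-\theta}W$ and $p:=\Pr(F(X)\le\varepsilon)$. Then*

$$\mathbf E[\psi(X)S(Z,u)]\le-\frac1\Lambda\Big(0.4-\frac p2\Big).$$

*Proof* Consider the vector field $V(z):=(1+\lambda z^Tu)(z-u)$. We have

$$\operatorname{div}V=n(1+\lambda z^Tu)+\lambda(z^Tu-\|u\|^2),\qquad z^TV=(1+\lambda z^Tu)(\|z\|^2-z^Tu).$$

Thus $S(z,u)=\operatorname{div}V-z^TV$. Put $x=\mu+AZ$, so that $x-y=A(Z-u)$. Gaussian integration by parts yields

$$\mathbf E[\psi(X)S(Z,u)]=\mathbf E[\overline\psi(x)S(Z,u)]=-\mathbf E\big[(1+\lambda Z^Tu)\,\nabla\overline\psi(x)^T(x-y)\big]. \tag{9}$$

If $|Z^Tu|\le K\Lambda/2$, the weight $1+\lambda Z^Tu$ lies in $[\frac12,\frac32]$. By (5), the last integrand is then at least $(q(x)/2-3/32)/\Lambda$.

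The opposite event has probability at most $2e^{-\Lambda^2/8}$. As $\|A\|\le\delta^{-1/2}$, the $L^2$ norm of the integrand is at most $e^{32\Lambda}(n\Lambda)^{O(1)}$. By the Cauchy–Schwarz inequality, this event changes the estimate by at most $10^{-3}/\Lambda$.

If $\|Z\|^2,\|W\|^2\le n\Lambda$, then $\|X\|\le(n\Lambda)^{O(1)}$. Hence $F(X)\le B(1+\|X\|)<\varepsilon e^{\gamma\Lambda}$ by (2). It follows that $\Pr(\psi(X)=1)\le2e^{-\Lambda/4}$ and $\mathbf Eq(x)\ge1-p-10^{-3}$. Inserting these bounds into (9) proves the claim. □

## 3 SCBBON, a randomized method for star-convex functions

The target search **TS** stores a center $\mu$ and a positive definite matrix $P$. We write $\|x\|_P^2=x^TPx$. One step adds the observed loss $\lambda\tilde\psi S$ and a small multiple of $\|y\|^2$ to the model $\frac12\|y-\mu\|_P^2$. The new center is the minimizer of the resulting quadratic.

---

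**Algorithm 1 TS**$(b,\varepsilon)$, a target search

1. Choose the parameters (3), and set $T:=2K^3\Lambda^2$, $\mu:=0$, $P:=I$.
2. Repeat $T$ times:
   - choose $A$ with $AA^T=P^{-1}$, and draw fresh $Z,W,\theta$;
   - compute $X:=\mu+AZ+e^{-\theta}W$ and $a:=\tilde\psi(X)$;
   - set $M:=I+2\lambda^2a(ZZ^T-I)$ and $c:=\lambda a(1+\lambda-\lambda\chi(Z))Z$;
   - set $P':=A^{-T}MA^{-1}$ and $\mu':=\mu-AM^{-1}c$;
   - update $P:=P'+\delta I$, and then $\mu:=P^{-1}P'\mu'$.

---

Since $M\succeq I/2$, all steps are well defined and $P\succeq\delta I$ throughout. A step takes $O(n^3)$ arithmetic operations.

Let $\tilde f_{\rm best}$ be the smallest oracle answer so far, and let $x_{\rm best}$ be the point where it was obtained.

---

**Algorithm 2 SCBBON**, star-convex black box optimization with noise

1. Evaluate $\tilde f(x^0)$.
2. For $k=0,1,2,\dots$, set $\varepsilon_k:=(2/3)^kB/3$ and call **TS**$(\tilde f_{\rm best}-4\varepsilon_k,\ \varepsilon_k)$.

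---

The method uses $R$, $B$, $\gamma$ and $\eta$, but not $\omega$ or $\widehat f$. It can be stopped at any time and then returns $x_{\rm best}$.

## 4 Bounds for SCBBON

The analysis rests on the potential

$$U(y):=\frac12\|y-\mu\|_P^2-\frac1{2\lambda}\log\det P,$$

evaluated on the set $\mathcal Y:=\{\widehat x\pm\rho e_i\mid i=1,\dots,n\}$, where the $e_i$ are the coordinate vectors. The following result bounds the change of the potential in one step. It also shows that a small potential keeps $\mathcal Y$ close to the center.

**Proposition 3** *(i) Let $y\in\mathcal Y$ and $u=A^{-1}(y-\mu)$. In a step of **TS** with $\|Z\|^2\le n\Lambda$, the potential $U(y)$ increases by at most*
$$\lambda aS(Z,u)+3\lambda/\Lambda^2.$$

*(ii) With $D:=\max_{y\in\mathcal Y}\|y-\mu\|_P$, we have*
$$\max_{y\in\mathcal Y}U(y)\ge D^2/4-K^2/8.$$

*Proof* (i) By (7),

$$\tfrac12\|u\|^2+\lambda aS(Z,u)=\tfrac12u^TMu+c^Tu-\lambda a\chi(Z).$$

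Completing the square and using $M\succeq I/2$ gives

$$\tfrac12\|y-\mu'\|_{P'}^2\le\tfrac12\|y-\mu\|_P^2+\lambda aS(Z,u)+\lambda a\chi(Z)+\|c\|^2.$$

Since $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$,

$$\frac1{2\lambda}\log\det M\ge\lambda a\chi(Z)-\frac1{2\lambda}\|M-I\|_F^2.$$

The two terms $\lambda a\chi(Z)$ cancel in the potential. For $\|Z\|^2\le n\Lambda$, we have $\|c\|^2\le2\lambda/\Lambda^3$ and $\|M-I\|_F^2/(2\lambda)\le4\lambda/\Lambda^6$.

The final update increases $\det P$. It also satisfies

$$\|y-\mu\|_P^2\le\|y-\mu'\|_{P'}^2+\delta\|y\|^2$$

for the new $\mu$ and $P$, because the right side is a nonnegative quadratic in $y$ with minimizer $\mu$ and Hessian $2P$. As $\|y\|\le2$, this update increases $U(y)$ by at most $2\delta$. Summing the contributions proves (i).

(ii) The triangle inequality for the pair $\widehat x\pm\rho e_i$ gives $\rho^2P_{ii}\le D^2$. By Hadamard's inequality,

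$$\log\det P\le n\log(D^2/\rho^2)\le n\big(\log(K^2/\rho^2)+D^2/K^2\big)\le n\big(70\Lambda+D^2/K^2\big).$$

Since $n/\lambda=K^2/\Lambda^2$, we get

$$\max_{y\in\mathcal Y} U(y)\ge\tfrac12D^2(1-\Lambda^{-2})-35K^2/\Lambda,$$

which implies (ii). □

We next show that **TS** meets every attainable target, provided that $\varepsilon$ is above the noise limit.

**Theorem 1** *Assume (S1), (S2), (A3), $b\ge\widehat f$, $0<\varepsilon\le B/3$ and $n\Lambda(\varepsilon)^4\omega\le\varepsilon$. Then, with probability at least $1-\eta\varepsilon/B$, **TS**$(b,\varepsilon)$ evaluates a point $X$ with $\tilde f(X)\le b+2\varepsilon$.*

*Proof* Call a step a *hit* if $F(X)\le\varepsilon$. In a hit $\|X\|<3$, so $X$ is evaluated and $\tilde f(X)\le b+\varepsilon+\omega\le b+2\varepsilon$. It remains to show that a hit occurs.

Let $U_t$ and $D_t$ be the values of $U$ and $D$ after $t$ steps, and let $t^*$ be the first $t$ with $D_t>K$. For $t<t^*$, call the step leaving state $t$ *typical* if

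$$\|Z\|^2\le n\Lambda\qquad\text{and}\qquad|Z^Tu|\le K\Lambda/2\ \text{ for all } u=A^{-1}(y-\mu),\ y\in\mathcal Y.$$

Given the past, a step is atypical with probability at most $2e^{-\Lambda/4}$. In a typical step, $|S(Z,u)|\le K\Lambda$.

For $y\in\mathcal Y$ and $t<t^*$, define

$$\zeta_t(y):=aS(Z,u)\,\mathbf 1_{\rm typical}-\frac1{2\Lambda}\mathbf 1_{\rm hit}.$$

For $t\ge t^*$, put $\zeta_t(y):=-1/(3\Lambda)$. Then $|\lambda\zeta_t(y)|\le2$.

By (4) and the assumption on $\omega$, we have $|a-\psi(X)|\le1/(C_0K\Lambda)$, however the error is chosen. By (8), replacing $a$ by $\psi(X)$ and removing the indicator of typicality change the conditional mean of $\zeta_t(y)$ by at most $0.01/\Lambda$ each. Proposition 2 therefore gives

$$\mathbf E[\zeta_t(y)\mid\text{past}]\le-\frac1{3\Lambda}.$$

By the maximal Azuma–Hoeffding inequality, except with probability $\exp(-n\Lambda/4096)$,

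$$\sum_{s<t}\lambda\zeta_s(y)\le\frac{K^2}{16}-\frac{t\lambda}{3\Lambda}\qquad\text{for all } t\le T. \tag{10}$$

Hence (10) holds for all $y\in\mathcal Y$, and all steps before $t^*$ are typical, except with probability

$$2n\,e^{-n\Lambda/4096}+2Te^{-\Lambda/4}\le\eta\varepsilon/B.$$

The last inequality follows from (2).

Suppose that these events occur and that there is no hit. Since $U_0(y)\le2$, Proposition 3(i) and (10) give

$$\max_{y\in\mathcal Y}U_t(y)\le\frac{K^2}8-\frac{t\lambda}{4\Lambda}\qquad\text{for } t\le\min\{t^*,T\}.$$

By Proposition 3(ii), $D_t\le K$ for these $t$, so $t^*>T$. At $t=T$ the right side equals $-3K^2/8$. This contradicts Proposition 3(ii). □

The main result follows by applying Theorem 1 in each stage.

**Theorem 2** *Assume (S1), (S2) and (A3).*

*(i) Let $0<\varepsilon\le B/3$ and $n\Lambda(\varepsilon)^4\omega\le\varepsilon$; the case $\omega=0$ is allowed. With probability at least $1-\eta$, after $O(n^3\Lambda(\varepsilon)^{12})$ function evaluations and at all later times, **SCBBON** has*
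$$f(x_{\rm best})-\widehat f\le7\varepsilon.$$

*(ii) Let $0<\omega\le B$ and $\Lambda=\Lambda(\omega)$. With probability at least $1-\eta$, after $O(n^3\Lambda^{12})$ function evaluations and at all later times,*
$$f(x_{\rm best})-\widehat f\le7n\Lambda^4\omega.$$

*Proof* (i) Consider the stages with $\varepsilon_k\ge\varepsilon$. There are at most $\Lambda(\varepsilon)$ of them. Each uses at most $2n^3\Lambda(\varepsilon)^{11}$ evaluations and satisfies the noise condition of Theorem 1.

We claim that $\tilde f_{\rm best}\le\widehat f+6\varepsilon_k$ at the start of stage $k$. For $k=0$ this holds because $B+\omega\le2B$. Let $b=\tilde f_{\rm best}-4\varepsilon_k$ be the target of stage $k$.

Case 1. If $b<\widehat f$, then already $\tilde f_{\rm best}<\widehat f+4\varepsilon_k$.

Case 2. If $b\ge\widehat f$, then by Theorem 1, except with probability $\eta\varepsilon_k/B$, the stage produces a value at most $b+2\varepsilon_k\le\widehat f+4\varepsilon_k$.

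Since $4\varepsilon_k=6\varepsilon_{k+1}$, the claim follows by induction. The failure probabilities sum to at most $\eta$, because $\sum_k\varepsilon_k=B$. After the last of these stages, $\tilde f_{\rm best}\le\widehat f+6\varepsilon$. Finally, $\tilde f_{\rm best}$ never increases, and $f(x_{\rm best})\le\tilde f_{\rm best}+\omega$.

(ii) Put $\varepsilon=n\Lambda^4\omega$. If $\varepsilon\le B/3$, apply (i) and use $\Lambda(\varepsilon)\le\Lambda$. Otherwise the first evaluation already gives $f(x_{\rm best})-\widehat f\le B+2\omega\le7\varepsilon$. □

For comparison with the gradient and distance bounds in [11], we append a descent phase. It uses the standard Gaussian smoothing estimator [16] and the median device of [15].

**Corollary 1** *In the setting of Theorem 2(ii), assume also (A1), and let $L$ and $\omega$ be known. With $O(n^{3/2}\Lambda^5)$ further evaluations one finds, with overall probability at least $1-2\eta$, a point $x$ with*

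$$f(x)-\widehat f\le7n\Lambda^4\omega,\qquad\|g(x)\|\le67\,n^{1/4}\sqrt{L\omega}.$$

*If $f$ is $\sigma$-strongly convex, then moreover*

$$\frac\sigma2\|x-\widehat x\|^2\le f(x)-\widehat f=O\big(\omega\min\{n\Lambda^4,\ \sqrt n\,L/\sigma\}\big).$$

*Proof* Work in the original coordinates. Put $\tau=n^{1/4}\sqrt{L\omega}$ and $r=\omega/\tau$, so that $Lr\sqrt n=\tau$. At a point $x$ with gradient $g$, let

$$d(W):=\frac{f(x+rW)-f(x-rW)}{2r}.$$

Then $\mathbf E[d(W)W]=\mathbf Eg(x+rW)$ lies within $\tau$ of $g$, and $\mathbf E\|\nabla d\|^2\le(\|g\|+\tau)^2$. Since $d$ is odd, the Gaussian Poincaré inequality gives the same bound for $\mathbf Ed^2$. Integration by parts gives

$$\mathbf E[d^2\|W\|^2]=n\mathbf Ed^2+2\mathbf E[d\,\nabla d^TW]\le n\mathbf Ed^2+\tfrac12\mathbf E[d^2\|W\|^2]+2\mathbf E\|\nabla d\|^2.$$

Therefore $\mathbf E[d^2\|W\|^2]\le6n(\|g\|+\tau)^2$.

Average the noisy version of $d(W_j)W_j$ over $m=Cn$ samples, where $C$ is a large constant. The oracle errors contribute at most $\tau\|m^{-1}\sum_jW_jW_j^T\|^{1/2}$. So on an event of probability at least $0.8$ that depends only on the $W_j$, the average is within $(\|g\|+\tau)/30+3\tau$ of $g$.

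Form $O(\Lambda)$ such averages. Select the one, $\tilde g$, that is the center of the smallest ball containing more than half of them. Except with probability $e^{-\Lambda}$,

$$\|\tilde g-g\|\le\|g\|/10+10\tau.$$

If $\|\tilde g\|\le50\tau$, stop; then $\|g\|\le67\tau$. Otherwise $\|g\|\ge36\tau$, and the step $x-\tilde g/L$ lowers $f$ by at least

$$\frac{\|g\|^2-\|\tilde g-g\|^2}{2L}\ge\frac{\tau^2}L=\sqrt n\,\omega.$$

Starting from $x_{\rm best}$, there are at most $7\sqrt n\,\Lambda^4$ such steps. The last claim follows from $f-\widehat f\le\|g\|^2/(2\sigma)$. □

## 5 Lower bounds

In this section an algorithm may be randomized, may evaluate $f$ anywhere, and may output any point. It makes at most $T$ evaluations.

### 5.1 Number of function evaluations

We first consider a quadratic observed with independent multiplicative noise. We then imitate this noise by the exact values of a star-convex function.

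Let $m=\lfloor n/17\rfloor$, $d=n-m$ and $r=n^{-4}$. Write $x=(y,z)\in\mathbb R^m\times\mathbb R^d$. Let $\Theta\in\mathbb R^{d\times m}$ have independent $N(0,1/d)$ entries, and let $v$ be independent of $\Theta$ and uniform on the unit sphere of $\mathbb R^m$. Put

$$Q(y,z):=r^{-2}\|z-\Theta y\|^2+\|y-v\|^2,\qquad\widehat x:=(v,\Theta v).$$

Thus $Q$ is a positive definite quadratic form in $x-\widehat x$.

By [5, Theorem II.13], all singular values of $\Theta$ lie within $\sqrt{m/d}+s$ of $1$, except with probability $2e^{-ds^2/2}$. Hence the event $\mathcal E$ that they lie in $[0.7,1.3]$ has probability $1-o(1)$ as $n\to\infty$.

**Proposition 4** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $T\le cn^3/\log n$. If each query $x$ is answered by $\log Q(x)$ plus an independent standard Gaussian variable, then the output $(y,z)$ satisfies $\|y-v\|^2\ge\frac12$ with probability at least $0.9$.*

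*Proof* We compare with an auxiliary experiment, in which parts of $\Theta$ and $v$ are disclosed whenever a query approaches the subspace $z=\Theta y$ in a new direction. Put

$$k:=\lfloor m/100\rfloor,\qquad\nu:=(1000\log n)^{-1/2}.$$Define $\phi(\alpha):=\alpha$ for $\alpha\ge1/25$, and $\phi(\alpha):=1/50+25\alpha^2/2$ for $0\le\alpha<1/25$. Then $\phi$ is continuously differentiable, $0\le\phi'\le1$, and $\phi(\alpha)\ge\max\{\alpha,1/50\}$.

Step 1. *The auxiliary experiment.* Its transcript contains the random seed of the algorithm and all observations below. It maintains a subspace $\mathcal V\subseteq\mathbb R^m$, initially zero, on which $\Theta$ and $v$ have been disclosed. Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. A query $(y,z)$ is processed in two parts.

(a) If $\Pi y\ne0$, put $e=\Pi y/\|\Pi y\|$. Let $w$ be the direction of the known vector $z-\Theta(y-\Pi y)$, or a fixed unit vector if that vector is zero. Observe the *test* $w^T\Theta e+\nu\xi$, with a fresh standard Gaussian $\xi$. If the test is at least $0.4$, disclose $\Theta e$ and $v^Te$, and add $e$ to $\mathcal V$. The experiment ends at the $k$th disclosure.

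(b) With the current $\Pi$, give the algorithm the answer $h+\xi'$, where $\xi'$ is a fresh standard Gaussian. If $\Pi y=0$, put $h=\log Q(y,z)$, which is determined by the transcript. Otherwise put

$$h:=\log\Big(r^{-2}\|\Pi y\|^2\,\phi\Big(\frac{\|z-\Theta y\|^2}{\|\Pi y\|^2}\Big)+\|y-v\|^2+2v^T\Pi y\Big). \tag{11}$$

The last two terms in (11) sum to

$$\|y\|^2+1-2v^T(y-\Pi y)=\|(I-\Pi)(y-v)\|^2+\|\Pi y\|^2+\|\Pi v\|^2.$$

This sum is nonnegative and determined by the transcript.

Consequently, each noisy observation has the form $o_i=h_i(\Theta)+\nu_i\xi_i$, where the function $h_i$ is determined by the earlier transcript. Let $G_i$ be the gradient of $h_i$ with respect to the part of $\Theta$ that is undisclosed at that time.

- For a test, $\nu_i=\nu$ and $G_i=we^T$.
- For an answer, $\nu_i=1$ and $\|G_i\|_F\le\sup_\alpha 2\sqrt\alpha\,\phi'(\alpha)/\phi(\alpha)\le15$.

In both cases $G_i$ annihilates the subspace disclosed so far.

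By induction and Bayes' rule, $\Theta\Pi$ and $\Pi v$ are independent given the transcript. The vector $\Pi v$ is uniform on a sphere in $\mathcal V^\perp$, and $\Theta\Pi$ has a density proportional to

$$\exp\Big(-\frac d2\|\Theta\Pi\|_F^2-\sum_i\frac{(o_i-h_i(\Theta))^2}{2\nu_i^2}\Big). \tag{12}$$

Step 2. *Few disclosures occur.* Let $\Gamma:=\sum_i\xi_iG_i/\nu_i$, summed over the whole experiment. The summands are martingale differences, so

$$\mathbf E\|\Gamma\|_F^2\le T(\nu^{-2}+225)\le1300\,T\log n.$$

Consider the moment just after a test. Let $\mathcal F$ be the transcript and $\Gamma'$ the partial sum of $\Gamma$ up to that moment. The logarithmic gradient of the density (12) has mean zero, so

$$d\,\mathbf E[\Theta\Pi\mid\mathcal F]=\mathbf E[\Gamma'\Pi\mid\mathcal F].$$

The vectors $e,w$ and the decision to disclose are determined by $\mathcal F$. If $e$ is disclosed, all later $G_i$ annihilate $e$, and hence $\Gamma'e=\Gamma e$.

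Let $(e_j,w_j)$, $j=1,\dots,N$, be the pairs at which disclosures occur. The $e_j$ are orthonormal and $N\le k$. Summing the last identity over all tests gives

$$d\,\mathbf E\sum_{j\le N}w_j^T\Theta e_j=\mathbf E\sum_{j\le N}w_j^T\Gamma e_j\le\sqrt{k\,\mathbf E\|\Gamma\|_F^2}.$$

At a disclosure,

$$w^T\Theta e\ge0.4-\nu|\xi|\ge0.3-\nu|\xi|\mathbf 1_{\{\nu|\xi|>0.1\}}.$$

Since $\Pr(\nu|\xi|>0.1)\le2n^{-5}$ and $T\le n^3$, the last terms contribute $o(1)$ in expectation over all tests. Therefore

$$\Pr(N=k)\le\frac{\mathbf EN}{k}\le\frac1{0.3\,d}\sqrt{\frac{1300\,T\log n}{k}}+o(1)\le0.01,$$

if $c$ is small and $n$ is large.

Step 3. *The output misses $v$.* Extend $e_1,\dots,e_N$ to $k$ orthonormal vectors determined by the transcript. If $N<k$, do this so that their span contains the component $y$ of the output.

Each new vector is chosen when the remaining part of $v$ is conditionally uniform on a sphere. So the $j$th vector removes, in expectation, the fraction $1/(m-j+1)$ of the remaining squared length. The projection of $v$ onto the span therefore has expected squared norm $k/m\le0.01$. By Markov's inequality, the event that $N<k$ and $\|y-v\|^2<\frac12$ has probability at most $0.02$.

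Step 4. *Comparison of the experiments.* With probability $1-o(1)$, the event $\mathcal E$ holds and all test errors are at most $0.1$. Consider a query for which (11) is used. Its test was below $0.4$, so $w^T\Theta e\le0.5$, while $\|\Theta e\|\ge0.7$. The distance from $\Theta e$ to the ray through $w$ thus exceeds $1/5$. Hence

$$\|z-\Theta y\|\ge\|\Pi y\|/5,$$

and $\phi$ acts as the identity in (11). It follows that $e^h-Q=2v^T\Pi y$, and

$$|2v^T\Pi y|\le8r\Big(\frac{\|\Pi y\|^2}{50r^2}+\|\Pi v\|^2\Big)\le8r\,e^h.$$

So $|h-\log Q|\le9r$, and the laws of the two answers differ by at most $4r$ in total variation.

Couple the two experiments query by query. They give the same output, except with probability $\Pr(N=k)+4rT+o(1)$. Steps 2 and 3 complete the proof. □

We now remove the noise. A star-convex function may have an unrelated size on every ray from its minimizer, and an algorithm that does not know the minimizer cannot visit a ray twice.

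**Theorem 3** *There are absolute constants $c>0$, $C$ and $n_0$ such that the following holds for $n\ge n_0$. For every algorithm using at most $cn^3/\log n$ exact function values, there is a function $f$ such that*

*(i) (S1) and (S2) hold with $\gamma=1$, $x^0=0$, $R=2$, $B=Cn^9$ and $\widehat f=0$;*

*(ii) (A2) holds, and (A1) holds with some $L$ that depends on the algorithm;*

*(iii) with probability at least $2/3$, the output $x$ has $f(x)\ge1/(2n)$.*

*Proof* As the values are exact, we may assume that the algorithm never repeats a query.

Run it first in the experiment of Proposition 4, passing it the exponentials of the answers. The joint law of $(\Theta,v)$ and the transcript is absolutely continuous with respect to the law obtained when all answers are pure Gaussian noise. Under the latter law, the queries are independent of $\widehat x$. Moreover, $\widehat x$ lies on any given line with probability zero.

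Hence, almost surely, all queries differ from $\widehat x$ and their directions $(x-\widehat x)/\|x-\widehat x\|$ are distinct. Choose $\varrho>0$ so that these directions have pairwise distance at least $\varrho$ with probability at least $0.99$.

Take finitely many smooth functions $\varphi_i$ on the unit sphere, with supports of diameter less than $\varrho$ and with $\sum_i\varphi_i^2=1$. Let $\xi_i$ be independent standard Gaussian variables. Let $H$ be a smooth function with $|H|\le\log n$ and $H(s)=s$ for $|s|\le\frac12\log n$. Put $f(\widehat x):=0$ and

$$f(x):=Q(x)\exp\Big(H\Big(\sum_i\xi_i\,\varphi_i\Big(\frac{x-\widehat x}{\|x-\widehat x\|}\Big)\Big)\Big)\qquad\text{for } x\ne\widehat x.$$

This function is positively homogeneous of degree two about $\widehat x$ and smooth away from $\widehat x$. So it satisfies (S1) and has a Lipschitz gradient. Also $Q/n\le f\le nQ$, which gives (A2). On $\mathcal E$, we have $\|\widehat x\|\le2$ and $f\le Cn^9$ on the ball of radius $6$.

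Suppose that the direction of a query has distance at least $\varrho$ from all earlier directions. Then the sum inside $H$ involves only variables $\xi_i$ that have not been used before. It is therefore standard Gaussian and independent of the past.

The probability that one of $T$ such variables exceeds $\frac12\log n$ in modulus is $o(1)$. Thus the run on the exact values of $f$ can be coupled with the run in Proposition 4, except with probability $0.01+o(1)$.

It follows that, with probability at least $0.8$, the event $\mathcal E$ holds and the output satisfies $f\ge\|y-v\|^2/n\ge1/(2n)$. By averaging, some realization of $\Theta$, $v$ and the $\xi_i$ satisfies (i)–(iii). □

For the parameters of Theorem 3 and constant $\eta$, Theorem 2(i) reaches a gap below $1/(2n)$ with $O(n^3\log^{12}n)$ evaluations. The optimal power of $n$ for star-convex functions is therefore exactly three.

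### 5.2 Limit accuracy

The last result is known for queries in a ball [18,20]. We repeat the short argument, with the hard function of [18], because our queries are unrestricted.

**Proposition 5** *Let $\omega>0$ and $\ell:=\log(20(T+1))\le n/16$. For every algorithm with $T$ evaluations, there are a convex $f$ satisfying (S1) and (S2) with $B/\omega=O(n^{3/2})$, and a fixed error function satisfying (1), such that the output has*

$$f-\widehat f\ge\frac{n\omega}{16\ell}$$

*with probability at least $0.9$.*

*Proof* Put $\tau^2=2\ell/n\le1/8$. After scaling the function values, we may assume $\omega=2\tau^2$. For a unit vector $w$, define

$$f_w(x):=\max\Big\{\max\{a^Tx\mid\|a\|\le1,\ |a^Tw|\le\tau\}-1,\ -\tau w^Tx\Big\}.$$

This function is convex and $1$-Lipschitz. Its minimum $-\frac12$ is attained at $w/(2\tau)$. So (S2) holds with $x^0=0$, $R=1/(2\tau)$ and $B=4R$.

On the set $\mathcal C_w:=\{x\mid|w^Tx|\le\tau\|x\|\}$, the inner maximum equals $\|x\|$. There $f_w$ equals $(\|x\|-1)_+$ if $\|x\|\ge2$, and differs from it by at most $2\tau^2$ otherwise. Let the oracle return $(\|x\|-1)_+$ on $\mathcal C_w$ and the exact value elsewhere.

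For uniform $w$, a fixed point lies outside $\mathcal C_w$ with probability at most $2e^{-n\tau^2/2}$. Apply this bound to the $T$ queries and the output of the run on the function $(\|x\|-1)_+$. With probability at least $0.9$ they all lie in $\mathcal C_w$, and then this run coincides with the actual one. In that case the gap is at least

$$\tfrac12-2\tau^2\ge\tfrac14=\frac{n\omega}{16\ell}.$$

Averaging over $w$ proves the claim. □
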